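# Bagged Contractions: With Application to $L^2$ Rates for Series Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk bounds for series regression usually rest on a matrix concentration inequality, whose proof is harder than the rest of the analysis. We give a short, self-contained proof of the asymptotic and finite-sample $L^2$ rates of Klosin and Vives-i-Bastida (2022) that imports no such inequality. The exponential of a negative multiple of the sample Gram matrix is a bootstrap average of products of contractions, so Jensen's inequality controls the smallest eigenvalue. A second short lemma handles noise and approximation error together. The original statement omits three conditions and one constant that its proof uses, and we show that it is false without any one of them. With these restored, we obtain both conclusions, remove one of the three exponential terms, and drop several printed hypotheses.

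## 1. Introduction

Series estimators are a standard way to fit a flexible regression while keeping an explicit list of coefficients. Their guarantees determine how large a dictionary a given sample can support. Klosin and Vives-i-Bastida (2022), henceforth KV, base their case for bagged polynomial regression on one such guarantee. It consists of an asymptotic $L^2$ rate and an exponential tail bound for least squares.

The hard step in results of this kind is to keep the sample Gram matrix $\hat Q$ away from singularity when the sample size exceeds the squared length of the regressors by only a logarithmic factor. This paper proves the KV theorem, including that step, from first principles.

Our first contribution is a short proof of the eigenvalue bound. Attach a contraction to each observation and multiply these contractions along a bootstrap resample. A new observation shrinks the product in mean square, and a repeated one cannot enlarge it. The bootstrap average of the product is a matrix exponential of $\hat Q$, so that exponential is small too.

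Second, we shorten the remaining argument. We neither expand $\hat Q^{-1}$ nor prove separate concentration bounds for noise and approximation error. One exponential moment bound for the whole score suffices.

Third, we correct the statement. Read literally, the KV theorem is false, because its proof relies on conditions that the statement leaves out. Section 2 identifies them, and Section 4 gives a counterexample for each.

**Relation to the literature.** The closest results concern least squares with random design. Belloni et al. (2015) obtain the asymptotic rate from the noncommutative Khintchine inequality, which also underlies the theorem of Rudelson and Vershynin (2007) used by KV. The shortest earlier route we know is that of Cohen et al. (2013), who quote the matrix Chernoff inequality. We borrow their reduction by Pythagoras and the normal equations, and their second-moment calculation. For exponential tails, Hsu et al. (2014) combine concentration inequalities for matrices, vectors and quadratic forms. Mourtada and Rosasco (2022) avoid matrix concentration, but they bound the expected risk of ridge regression in a well-specified model.

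The matrix inequalities themselves have been proved through the Golden–Thompson inequality (Ahlswede and Winter, 2002; Oliveira, 2010), Lieb's concavity theorem (Tropp, 2012), and trace inequalities combined with exchangeable pairs or symmetrization (Mackey et al., 2014; Tropp, 2016). Our argument replaces these tools with the fact that $T^2\preceq T$ when $0\preceq T\preceq I$.

Its ingredients are familiar. The one-step contraction comes from the randomized Kaczmarz method (Strohmer and Vershynin, 2009); see Huang et al. (2022) for general random products. The Jensen step is Breiman's (1996) argument for bagging, and Poisson resampling is standard. To our knowledge, combining them to prove a matrix Chernoff bound is new. We claim no novelty for the score inequality. It uses a smooth function of the norm, in the manner of Pinelis (1994), and bounds of similar form are known (see, for example, Janz, 2026).

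**Notation.** The Euclidean, operator and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_{HS}$, and $\|\cdot\|_{F,2}$ is the norm of $L^2(F)$. Sample averages are written $\mathbb E_n$, and $\preceq$ is the semidefinite order. Constants hidden by $\lesssim$ do not depend on $n$, $k$ or $t$. Appendix A contains the proofs.

## 2. Theoretical results

We work in the setting of KV, in which the model and the dictionary may change with $n\ge2$.

**Assumption 1 (Sampling model).** The pairs $(y_i,x_i)$, $i\le n$, are i.i.d. with $x_i\sim F$ on $\mathcal X$, and
$$y_i=g(x_i)+\epsilon_i,\qquad E[\epsilon_i\mid x_i]=0,\qquad E[\epsilon_i^2\mid x_i]\le\bar\sigma^2,$$
where $g\in L^2(F)$ and $0<\bar\sigma\lesssim1$. The dictionary $p:\mathcal X\to\mathbb R^k$ has $\xi_k=\sup_x\|p(x)\|<\infty$. With $p_i=p(x_i)$, the matrix $Q=E[p_ip_i']$ satisfies $Q\succeq\kappa I$ for a fixed $\kappa>0$. With $\beta=Q^{-1}E[p_ig(x_i)]$, the approximation error $r=g-p'\beta$ satisfies $\|r\|_{F,2}\le c_k$.

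Define
$$\hat Q=\mathbb E_n[p_ip_i'],\qquad \hat\beta=\hat Q^{-1}\mathbb E_n[p_iy_i],\qquad \hat g=p'\hat\beta,\qquad a=\xi_k\sqrt{\frac{\log n}{n}}.$$
We count the error as infinite when $\hat Q$ is singular, so our bounds hold for any convention on that event.

KV assert that, when $c_k\to0$,
$$\|\hat g-g\|_{F,2}=O_p\Big[(a+1)\big(\sqrt{k/n}+c_k\big)\Big].\tag{2.1}$$
For sub-Gaussian noise, and $t\in(0,1)$ with $c_k\le t/2$ and $\max\{c_k\xi_k/\sqrt n,\sqrt{k/n}\}<t/8$, they also assert that
$$P(\|\hat g-g\|_{F,2}>t)\lesssim \exp\Big\{-\frac t{a^2}\Big\}+\exp\Big\{-\frac{nt^2}{\xi_kc_k}\Big\}+\exp\Big\{-\frac{nt^2}{\xi_k\bar\sigma^2}\Big\}.\tag{2.2}$$

**Theorem 2.1 ($L^2$ rates).** *Let Assumption 1 hold.*

*(a) If $\limsup_n a^2<\kappa$, then $\|\hat g-g\|_{F,2}=O_p(\sqrt{k/n}+c_k)$.*

*(b) Suppose that $Ee^{u\epsilon_i}\le e^{u^2\bar\sigma^2/2}$ for all $u\in\mathbb R$, and that*
$$\sup_x\|p(x)r(x)\|\lesssim\xi_k^2.\tag{2.3}$$
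*Then for all $n$ and $k$, and every $t\in(0,1)$ with $c_k\le t/2$ and $\bar\sigma\sqrt{k/n}\le t/8$,*
$$P(\|\hat g-g\|_{F,2}>t)\lesssim\exp\Big\{-\frac t{a^2}\Big\}+\exp\Big\{-\frac{nt^2}{C_0\bar\sigma^2}\Big\}.\tag{2.4}$$
*Here $C_0=3528$, and the multiplicative constant depends only on $\kappa$ and the constants in $\bar\sigma\lesssim1$ and (2.3).*

Part (a) gives (2.1). Part (b) gives (2.2) with $\max\{\xi_k,C_0\}$ in place of $\xi_k$ in the last exponent. Since $\xi_k^2\ge\operatorname{tr}Q\ge\kappa k$, this is exactly (2.2) once $k$ exceeds a constant. We have not optimized the constants.

There are four departures from the printed statement. Each is already present in the KV proof.

1. **A bound on $a$.** KV normalize $Q=I$ and apply the Rudelson–Vershynin theorem under the restriction $Ca\le1$. The proof of that theorem yields a constant $C\ge4$, whereas part (a) allows $\limsup a<1$. Example 4.1 shows that (2.1) can fail at every limit above $1$. We make no claim at the limit $1$.
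2. **An envelope for $r$.** KV treat $\|\mathbb E_n[p_ir(x_i)]\|$ as uniformly bounded. Condition (2.3) is weaker. It holds whenever $r$ is uniformly bounded. It also holds whenever $g$ is, because $|p'\beta|\le\xi_k\|g\|_{F,2}/\sqrt\kappa$. It therefore covers the bounded Hölder classes to which KV apply their result.
3. **The noise scale.** KV use $E\|\mathbb E_n[p_i\epsilon_i]\|\le\sqrt{k/n}$, which presumes $\bar\sigma\le1$. In that case their restriction on $t$ implies ours.
4. **A constant in the exponent.** The intermediate bounds of KV carry numerical constants in the exponents, which are dropped in their last display.

In other respects Theorem 2.1 is stronger than the printed statement. The middle term of (2.2) disappears, and the noise exponent no longer deteriorates with $\xi_k$. We do not need $c_k\to0$, the condition on $c_k\xi_k/\sqrt n$, or an upper bound on $Q$. The noise need only be sub-Gaussian marginally, which includes the conditionally sub-Gaussian case.

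## 3. Bagged contractions

The proof rests on two lemmas. The first takes the place of matrix concentration.

**Lemma 3.1 (Design).** *Let $p_1,\dots,p_n\in\mathbb R^k$ be i.i.d. with $E[p_ip_i']=I$ and $\|p_i\|\le\xi$, and put $N=n/\xi^2$. For all $s,\delta>0$,*
$$P\big(\lambda_{\min}(\hat Q)<\delta\big)\le k\exp\{-N(1-e^{-s}-2s\delta)\}.$$

For $\delta<1/2$, the choice $s=-\log(2\delta)$ gives the usual matrix Chernoff lower tail (Tropp, 2012) with $2\delta$ in place of $\delta$ in the exponent. This factor of two has no effect on rates.

The lemma follows from a resampling scheme, which is used only in the analysis.

> **Bagged contractions.**
> 1. Set $T_i=I-p_ip_i'/\xi^2$ for $i=1,\dots,n$.
> 2. Independently of the data, draw $m\sim\text{Poisson}(sn)$. Then draw $j_1,\dots,j_m$ uniformly from $\{1,\dots,n\}$ with replacement.
> 3. Return $W=T_{j_m}\cdots T_{j_1}$, with $W=I$ if $m=0$.

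Given the data, $W$ has mean $e^{-sN\hat Q}$. Given the indices, its mean square decays geometrically in the number of distinct indices. The proof compares these two facts.

The second lemma is needed only for the finite-sample bound.

**Lemma 3.2 (Score).** *Let $z_1,\dots,z_n\in\mathbb R^k$ be i.i.d. and centered, with $\Omega=E[z_iz_i'e^{\|z_i\|}]$ finite. Then*
$$\log E\exp\Big\|\sum_{i=1}^n z_i\Big\|\le\sqrt{2n\operatorname{tr}\Omega}+\frac n2\|\Omega\|_{op}.$$

## 4. Application: testing the printed statement

### 4.1. Setting

This section is not used in the proof. It shows that none of the four departures can be omitted.

Let $x_i$ be uniform on $(0,1]$, divided into $k$ equal cells, and let $\epsilon_i\sim\mathcal N(0,\bar\sigma^2)$ be independent of $x_i$. Write $n_j$ and $\bar\epsilon_j$ for the number of observations and the mean noise in cell $j$, and $e_j$ for the $j$th coordinate vector. Unless stated otherwise, $g=0$, $c_k=1/n$, $\bar\sigma=1$, and $p=\sqrt k\,e_j$ on cell $j$.

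Every example has $Q=I$ and meets the printed hypotheses for large $n$. The matrix $\hat Q$ is singular only if a cell is empty. This has probability at most $ke^{-n/k}$, which is negligible in each case.

### 4.2. The asymptotic rate

**Example 4.1 (Size of $a$).** We adapt the coupon collector example of Rudelson and Vershynin (2007, Proposition 3.9). Fix $a_0>1$, and take $k=\lfloor n/\log^2n\rfloor$ and $q=\log n/(a_0^2n)$. Mark an interval of length $q$ in each cell. In cell $j$, let $p=\xi_ke_j$ on the marked interval and $p=e_j/n$ elsewhere, with $\xi_k$ chosen so that $Q=I$. Then $q\xi_k^2\to1$, so $a\to a_0$.

The number of marked intervals with no observation has mean $k(1-q)^n=n^{1-1/a_0^2+o(1)}\to\infty$. Its variance is at most its mean, because $(1-2q)^n\le(1-q)^{2n}$. Hence, with probability tending to one, some cell $j$ has all its observations outside the marked interval. For the first such cell, $\hat\beta_j=n\bar\epsilon_j$ is conditionally Gaussian with variance $n^2/n_j\ge n$. The error diverges in probability, while the rate in (2.1) tends to zero.

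### 4.3. The finite-sample rate

**Example 4.2 (Envelope).** Take $k=\lfloor n^{1/4}\rfloor$, $t=1/2$ and $g(x)=x^{-1/3}$. Since $g\in L^2$, we may take $c_k=\|r\|_{F,2}\to0$. With probability $n^{-6}/2$, both $x_1\le n^{-6}$ and $\bar\epsilon_1\ge0$. The fitted value on the first cell is then at least $n$, so the error is at least $n/\sqrt k-\sqrt3>t$. But the right side of (2.2) is $O(e^{-\sqrt n})$.

**Example 4.3 (Noise scale).** Take $k=\lfloor n^{1/4}\rfloor$, $\bar\sigma=10$ and $t=9\sqrt{k/n}$. Chebyshev's inequality and a union bound give $\max_j|kn_j/n-1|\to0$ in probability. Therefore
$$\|\hat g\|_{F,2}^2=\frac1k\sum_j\bar\epsilon_j^2=(100+o_p(1))\frac kn.$$
The left side of (2.2) tends to one and the right side tends to zero.

**Example 4.4 (Constant).** Take $k=1$ and $t=n^{-1/4}$. The estimator is a Gaussian sample mean, so the left side of (2.2) is $e^{-(1/2+o(1))\sqrt n}$. The right side is $(1+o(1))e^{-\sqrt n}$.

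## 5. Conclusion

Once the conditions used in its original proof are stated, the KV theorem follows from two elementary lemmas. Bagging, which KV use to construct an estimator, also supplies the key step of the proof: averaging over resamples bounds the smallest eigenvalue of the Gram matrix at the sharp logarithmic sample size.

## Appendix A: Proofs of Results

### A.1. Proof of Lemma 3.1

Take $T_i$ and $W$ as in Section 3. Given the data and $m$, the factors of $W$ are independent with mean $I-\hat Q/\xi^2$. Hence
$$E[W\mid\text{data}]=\sum_{m\ge0}e^{-sn}\frac{(sn)^m}{m!}\big(I-\hat Q/\xi^2\big)^m=e^{-sN\hat Q}.$$

Now condition on the indices instead. Since $0\preceq T_i\preceq I$, we have $E[T_i^2]\preceq E[T_i]=(1-\xi^{-2})I$. So every fixed matrix $M$ satisfies
$$\|T_iM\|_{HS}^2\le\|M\|_{HS}^2,\qquad E\|T_iM\|_{HS}^2\le(1-\xi^{-2})\|M\|_{HS}^2.$$
At the first appearance of an index, its factor is independent of the product so far, and we use the second bound. At a repeat, we use the first. Starting from $\|I\|_{HS}^2=k$, we obtain
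$$E\big[\|W\|_{HS}^2\mid\text{indices}\big]\le k(1-\xi^{-2})^D,$$
where $D$ is the number of distinct indices.

The counts of the $n$ indices are independent Poisson$(s)$ variables, so $D\sim\text{Binomial}(n,1-e^{-s})$. By Jensen's inequality,
$$Ee^{-2sN\lambda_{\min}(\hat Q)}\le E\|e^{-sN\hat Q}\|_{HS}^2\le E\|W\|_{HS}^2\le k\Big(1-\frac{1-e^{-s}}{\xi^2}\Big)^n\le ke^{-N(1-e^{-s})}.$$
Markov's inequality finishes the proof. ∎

### A.2. Proof of Lemma 3.2

Fix $\alpha>0$ and let $h(b)=\sqrt{\alpha^2+\|b\|^2}$. For fixed $b\in\mathbb R^k$ and $z=z_i$, put $\Delta=h(b+z)-h(b)$ and $v=b/h(b)$, so that $\|v\|\le1$. The triangle inequality and the concavity of the square root give, respectively,
$$\Delta\le\|z\|,\qquad \Delta\le\frac{2b'z+\|z\|^2}{2h(b)}\le v'z+\frac{\|z\|^2}{2\alpha}.$$
By convexity of the exponential, followed by Taylor's formula for $e^{v'z}$,
$$e^\Delta\le e^{v'z}+e^\Delta(\Delta-v'z)\le1+v'z+\Big(\frac{(v'z)^2}2+\frac{\|z\|^2}{2\alpha}\Big)e^{\|z\|}.$$
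Thus $\log Ee^\Delta\le\|\Omega\|_{op}/2+\operatorname{tr}\Omega/(2\alpha)$ for every $b$. Adding the $z_i$ one at a time, starting from $h(0)=\alpha$, gives
$$\log Ee^{h(\sum_iz_i)}\le\alpha+\frac{n\operatorname{tr}\Omega}{2\alpha}+\frac n2\|\Omega\|_{op}.$$
Use $h(b)\ge\|b\|$ and take the infimum over $\alpha$. ∎

### A.3. Proof of Theorem 2.1

Replace $p$ by $Q^{-1/2}p$, which changes neither $\hat g$ nor $r$. The symbols $\xi_k$ and $a$ keep their original values. Now $Q=I$ and $\|p\|\le\xi:=\xi_k/\sqrt\kappa$, and
$$1\le k\le\xi^2,\qquad N:=\frac n{\xi^2}=\frac{\kappa\log n}{a^2}.$$
In particular, $k\le n$ whenever $N\ge1$.

Let $r_i=r(x_i)$, $Z_i=p_i(r_i+\epsilon_i)$ and $S=\sum_iZ_i$. Because $r$ is orthogonal to the dictionary, the $Z_i$ are centered. Their covariance satisfies $\Sigma\preceq\bar\sigma^2I+E[r_i^2p_ip_i']$, and the last matrix has trace at most $\xi^2c_k^2$. Hence
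$$\operatorname{tr}\Sigma\le V:=k\bar\sigma^2+\xi^2c_k^2,\qquad\|\Sigma\|_{op}\le w:=\bar\sigma^2+\xi^2c_k^2\le V.\tag{A.1}$$
On the event $\lambda_{\min}(\hat Q)\ge\delta$, we have $\hat\beta-\beta=\hat Q^{-1}S/n$, so Pythagoras gives
$$\|\hat g-g\|_{F,2}^2=\|\hat\beta-\beta\|^2+\|r\|_{F,2}^2\le\frac{\|S\|^2}{n^2\delta^2}+c_k^2.\tag{A.2}$$

**Part (a).** For some $\rho>1$, eventually $N\ge\rho\log n$. Choose $s$ large and then $\delta$ small, so that $\rho(1-e^{-s}-2s\delta)>1$. By Lemma 3.1 and $k\le n$, inequality (A.2) holds with probability tending to one. Also,
$$E\|S/n\|^2\le V/n=\bar\sigma^2k/n+c_k^2/N.$$
Markov's inequality gives the rate.

**Part (b).** If $a^{-2}\le K$ for a constant $K$, then (2.4) holds trivially with multiplicative constant $e^K$. Since $\kappa a^{-2}=N/\log n\le n/\log n$, we may therefore assume that $N\ge100\log n$ and that $n$ exceeds any prescribed constant. In particular $N\ge69$, and the conditions on $t$ give
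$$\frac Vn\le\frac{t^2}{64}+\frac{t^2}{4N}\le\frac{t^2}{49}.\tag{A.3}$$

If $\lambda_{\min}(\hat Q)\ge2/5$ and $\|S\|\le nt/3$, then (A.2) bounds the squared error by $(25/36+1/4)t^2<t^2$. It remains to bound the probability that either condition fails. For the first, Lemma 3.1 with $s=1/4$ gives
$$P\big(\lambda_{\min}(\hat Q)<2/5\big)\le ke^{-N/50}\le e^{-N/100},\tag{A.4}$$
because $1-e^{-1/4}-1/5>1/50$.

For the second, fix a constant $L$ with $\bar\sigma\le L$ and $\|p_ir_i\|\le L\xi^2$. We apply Lemma 3.2 to $z_i=\gamma Z_i$, where
$$\gamma=\min\Big\{\frac\theta{\xi^2},\frac t{84\bar\sigma^2}\Big\},\qquad 0<\theta\le\min\Big\{\frac1{21},\frac1{4L}\Big\}.$$
This choice gives $\gamma w\le t/84+\theta t^2/4\le t/42$. It also gives $2\gamma\|p_ir_i\|\le1/2$ and $2\gamma\xi\le1/(2\bar\sigma)$. Since $\|Z_i\|\le2\max\{\|p_ir_i\|,\xi|\epsilon_i|\}$,
$$\gamma^2E\big[\|Z_i\|^4e^{\gamma\|Z_i\|}\big]\le16\theta^2\Big(e^{1/2}L^2E\|p_ir_i\|^2+E\big[\epsilon_i^4e^{|\epsilon_i|/(2\bar\sigma)}\big]\Big)\le C\theta^2L^2w$$
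for an absolute constant $C$. The last step uses $E\|p_ir_i\|^2\le\xi^2c_k^2$, the bound $u^4\lesssim e^{u/2}$ for $u\ge0$, and $Ee^{|\epsilon_i|/\bar\sigma}\le2e^{1/2}$. Fix $\theta$, depending only on $L$, so that $C\theta^2L^2\le1/2$.

We have $e^u\le3/2+u^2e^u$, because $e^u(1-u^2)\le e^{u-u^2}\le e^{1/4}$. Taking $u=\gamma\|Z_i\|$ shows that $\Omega\preceq\gamma^2(\tfrac32\Sigma+R)$, where $R\succeq0$ and $\operatorname{tr}R\le w/2$. By (A.1), $\operatorname{tr}\Omega\le2\gamma^2V$ and $\|\Omega\|_{op}\le2\gamma^2w$. Lemma 3.2, Markov's inequality and (A.3) now give
$$\log P(\|S\|>nt/3)\le-\frac{n\gamma t}3+2\gamma\sqrt{nV}+n\gamma^2w\le n\gamma t\Big(-\frac13+\frac27+\frac1{42}\Big)=-\frac{n\gamma t}{42}.$$

Substituting the value of $\gamma$ and adding (A.4),
$$P(\|\hat g-g\|_{F,2}>t)\le2\exp\Big\{-\frac{\theta Nt}{42}\Big\}+\exp\Big\{-\frac{nt^2}{3528\,\bar\sigma^2}\Big\}.$$
Finally, $\theta Nt/42=(\theta\kappa\log n/42)\,t/a^2\ge t/a^2$ once $n$ exceeds a constant. This proves (2.4). ∎
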